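\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.8in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{On a sharp small-gain condition for boundedness in interconnections of positive nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feedback loops of two forward complete positive SISO systems in which the controller output satisfies $\dot w\le\rho(w)$. De Oliveira, Wafi and Sontag proved that the control signal is bounded if the plant is persistent-input/persistent-output (PIPO), the controller is persistent-input/transient-output (PITO), $\rho$ is affine, and the loop is forward complete. We replace PIPO and PITO by two gains $\pi$ and $\gamma$, and prove that the loop is forward complete with bounded control signal whenever $\gamma(\pi(b))\le b$ for arbitrarily large $b$. Under the Osgood condition $\int^\infty dw/\rho(w)=\infty$, this is also necessary for the conclusion to hold for all systems with these gains. The earlier theorem corresponds to constant $\pi$, and we show that the Osgood condition is the exact replacement for its affine bound. We also find the exact growth condition for a class of contracting plants that need not be PIPO. Further assumptions give an ultimate bound on the full state. These hold for the antithetic integral controller with any plant of that class whose steady-state output starts below the set point and tends to infinity.
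\end{abstract}

\section{Introduction}
\label{sec:intro}

An integral controller removes steady-state error when the loop is stable. When the loop is unstable, one would still like its signals to stay bounded. A linear loop offers no such guarantee. A biomolecular loop may, because its signals are nonnegative and the control species can be produced only at a limited rate. The question is then which properties of the plant and the controller, checked separately, exclude unbounded growth.

The main example is the antithetic integral controller (AIC) of Briat, Gupta and Khammash~\cite{BGK}. With a stable first-order linear plant, the loop is globally asymptotically stable~\cite{Jon}. With a second-order cascade it can oscillate, and its bounded solutions are described in~\cite{MWS}. Wafi, de Oliveira and Sontag~\cite{WOS} proved that each solution is bounded when the plant is linear, positive and Hurwitz with positive DC gain. Their bound on the second controller species uses linearity of the plant.

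De Oliveira, Wafi and Sontag~\cite{OWS} then isolated an input--output mechanism. A plant is PIPO if persistently large inputs force large outputs, and a controller is PITO if persistently large inputs force small outputs. Theorem~1 of~\cite{OWS} states that such a pair has a bounded control signal, provided that the loop is forward complete and the controller output obeys $\dot w\le\overline kw+\omega$. To our knowledge this is the most general result of its kind. It does not address the necessity of its hypotheses, and it does not bound the controller state. PIPO is also restrictive: the output must become large after a fixed time, whatever happened before. A stable plant that stores an inhibitor can violate this.

We work instead with two gains. The \emph{persistency gain} $\pi$ of the plant says how large the input can be, relative to its past maximum, at a time when the output is below a level $V$. The \emph{overshoot gain} $\gamma$ of the controller says how far its output can rise while its input is at least $V$. The plant is tested only on inputs that obey the growth bound $\dot u\le\rho(u)$ of the controller.

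Our main result, Theorem~\ref{thm:main}, shows that two forward complete systems with these gains form a forward complete loop with bounded control signal if
\[
\gamma(\pi(b))\le b\quad\text{for arbitrarily large }b .
\]
If $\int^\infty dw/\rho(w)=\infty$ and this condition fails, then some pair of systems with the same gains has an unbounded control signal. Theorem~\ref{thm:state} gives an ultimate bound on the full state. It needs the strict inequality for all large $b$, together with fading-memory, stability and unwinding assumptions on the subsystems.

We then compute the gains in three settings.
\begin{itemize}[leftmargin=*]
\item For PIPO plants and PITO controllers, a growth rate $\rho$ guarantees boundedness if and only if $\int^\infty dw/\rho(w)=\infty$ (Theorem~\ref{thm:osgood}). In that case $\pi$ is constant. The two properties are needed at one level only, forward completeness of the loop follows, and the ultimate bound on the control does not depend on the initial state.
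\item For contracting plants with Lipschitz output map and steady-state characteristic $\chi$, the exact condition is $\limsup_{b\to\infty}\chi(b)/\rho(b)=\infty$ (Theorem~\ref{thm:contract}). Here $\rho$ is nondecreasing and Lipschitz, and the controller overshoots by at most a multiple of $\rho$. These plants need not be PIPO.
\item For the AIC, all solutions enter one compact set if the plant is contracting in this sense, $\chi(0)$ is below the set point, and $\chi(b)\to\infty$ (Corollary~\ref{cor:aic}). For monotone plants with a strictly increasing characteristic, we determine exactly when the full state is bounded (Corollary~\ref{cor:monotone}).
\end{itemize}

Several ingredients come from earlier work. Following an excursion back to its starting time is the method of~\cite{WOS,OWS}. The max-form estimates follow the nonlinear small-gain theorem~\cite{JTP}, and we mean necessity in the sense usual there, over all systems with prescribed gains~\cite{IJ}. Unlike an ISS gain, $\pi$ bounds the input when the output is small, an idea related to output-input stability~\cite{LMS}. Comparing a plant with its steady state under slow inputs is the basis of low-gain integral control~\cite{DL,SP}. Our results on the AIC need no low-gain assumption.

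Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} defines the gains and proves the general theorems. Section~\ref{sec:conditions} treats the three settings above, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminary Definitions}
\label{sec:prelim}

We write $\Rp=[0,\infty)$ and $r^+=\max\{r,0\}$. The Euclidean norm is $\|\cdot\|$. For a continuous signal $u\ge0$ we put $\|u\|_t=\max_{0\le s\le t}u(s)$. All inputs are measurable, nonnegative and locally essentially bounded.

A \emph{growth rate} is a continuous function $\rho:\Rp\to(0,\infty)$. With it we associate
\[
\Phi(r):=\int_0^r\frac{ds}{\rho(s)} .
\]
A locally Lipschitz signal $u\ge0$ is \emph{admissible} if $\dot u\le\rho(u)$ almost everywhere or, equivalently, if $\Phi(u(t))-\Phi(u(s))\le t-s$ for all $s\le t$. We call $\rho$ an \emph{Osgood} rate if $\Phi(\infty)=\infty$. In that case each admissible signal satisfies
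\begin{equation}
\label{eq:phi}
u(t)\le\phi(u(s),t-s)\quad\text{for } s\le t,\qquad\text{where}\quad\phi(r,t):=\Phi^{-1}(\Phi(r)+t).
\end{equation}
The function $\phi$ is continuous and increasing in both arguments.

\subsection{Problem Setup}

The plant and the controller are
\begin{equation}
\label{eq:loop}
P:\ \begin{cases}\dot x=f(x,u),\\ y=h(x),\end{cases}
\qquad
C:\ \begin{cases}\dot z=g(z,v),\\ w=k(z),\end{cases}
\end{equation}
and the loop is closed by $u=w$ and $v=y$. The maps $f,g,h,k$ are locally Lipschitz, and $h,k$ take values in $\Rp$. The controller state lies in $\Rp^m$. The plant state lies in $X$, which is $\Rp^n$ as in~\cite{OWS}, or else $\R^n$. All our counterexamples use $X=\Rp^n$.

As in~\cite{OWS}, each subsystem is assumed forward complete: for every initial state and every input, its solution exists and stays in its state space for all $t\ge0$. We do not assume this of the loop. The closed-loop vector field is locally Lipschitz and does not point out of $X\times\Rp^m$, so each initial state has a unique maximal solution in that set, defined on an interval $[0,t_{\max})$.

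We say that $C$ \emph{has growth rate} $\rho$ if all its outputs are admissible. By causality and time invariance, the open-loop properties defined below apply to any finite piece of a closed-loop solution.

\begin{lemma}
\label{lem:continue}
If $t_{\max}<\infty$, then $w$ is unbounded on $[0,t_{\max})$.
\end{lemma}

\begin{proof}
Suppose that $w$ is bounded, and extend it by zero to an input on $\Rp$. Since $P$ is forward complete, $x$ and $y$ are bounded on $[0,t_{\max})$. The same argument for $C$, with input $y$, bounds $z$. A bounded solution can be continued past $t_{\max}$, which is a contradiction.
\end{proof}

\section{On the boundedness of the control signal and of the state}
\label{sec:main}

Fix a growth rate $\rho$ and a level $V>0$. Informally, we ask of the plant that its output be at least $V$ whenever an admissible input is large and close to its own past maximum. The output may collapse at other times, for instance after a sharp drop of the input.

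\begin{definition}[persistency gain]
\label{def:pi}
Let $\pi:\Rp\to\Rp$ be continuous and nondecreasing. The plant has \emph{persistency gain} $\pi$ at level $V$ if, for every $x_0\in X$ and $u_0\ge0$, there is $c=c(x_0,u_0)\ge0$ such that, for every admissible input with $u(0)=u_0$ and every $t\ge0$, the solution from $x_0$ satisfies
\begin{equation}
\label{eq:pi}
y(t)<V\quad\implies\quad u(t)\le\max\{c,\pi(\|u\|_t)\}.
\end{equation}
\end{definition}

Of the controller we ask that an input of at least $V$ limit the further rise of the output. The output is not required to decrease.

\begin{definition}[overshoot gain]
\label{def:gamma}
Let $\gamma:\Rp\to\Rp$ be continuous and nondecreasing, with $\gamma(a)>a$ for all $a$. The controller has \emph{overshoot gain} $\gamma$ at level $V$ if, for every initial state, every input and every $t\ge0$,
\begin{equation}
\label{eq:gamma}
v\ge V\text{ on }[0,t]\quad\implies\quad w(t)\le\gamma(w(0)).
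\end{equation}
\end{definition}

A loop is \emph{of type} $(\rho,V,\pi,\gamma)$ if $C$ has growth rate $\rho$ and the two subsystems have these gains at level $V$.

\begin{theorem}
\label{thm:main}
Let $\rho,V,\pi,\gamma$ be as above, and let
\[
B:=\{b\ge0:\ \gamma(\pi(b))\le b\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $B$ is unbounded, then every loop of type $(\rho,V,\pi,\gamma)$ is forward complete and has a bounded control signal for every initial state. Specifically, with $c_0:=\max\{w(0),c(x(0),w(0))\}$, we have $w(t)\le b$ for all $t\ge0$ and all $b\in B$ with $b\ge\gamma(c_0)$.
\item If $B$ is bounded and $\rho$ is an Osgood rate, then some forward complete loop of type $(\rho,V,\pi,\gamma)$, with $n=3$ and $m=1$, has a solution whose control signal is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} Fix $b\in B$ with $b\ge\gamma(c_0)$. Since $\gamma(a)>a$, we have $c_0<b$ and $\pi(b)<b$. Suppose that $w$ exceeds $b$ somewhere on $[0,t_{\max})$, and let $\tau:=\inf\{t:w(t)>b\}$. Then $w(\tau)=\|w\|_\tau=b$. The inequality
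\[
w(s)>\max\{c,\pi(\|w\|_s)\}
\]
therefore holds at $s=\tau$, and by continuity on some interval $[\tau,\tau+\delta]$ with $\delta>0$. By~\eqref{eq:pi}, $y\ge V$ on this interval.

Choose $t\in(\tau,\tau+\delta]$ with $w(t)>b$. Let $\sigma\in[0,\tau]$ be the smallest time such that $y\ge V$ on $[\sigma,t]$. If $\sigma=0$, then $w(\sigma)\le c_0$. Otherwise $\sigma$ is a limit of earlier times $s$ with $y(s)<V$. At those times $\|w\|_s\le b$, so~\eqref{eq:pi} gives $w(\sigma)\le\max\{c,\pi(b)\}$ in the limit. In both cases,~\eqref{eq:gamma} on $[\sigma,t]$ yields
\[
w(t)\le\max\{\gamma(c_0),\gamma(\pi(b))\}\le b,
\]
a contradiction. Hence $w\le b$ on $[0,t_{\max})$, and $t_{\max}=\infty$ by Lemma~\ref{lem:continue}.

\medskip
\emph{Part (b).} We construct a controller whose output runs through growing peaks $b_j$ and waits at a valley $a_j$ after each of them until $v<V$. We then construct a plant that always ends the wait.

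\emph{Step 1: peaks and valleys.} There is $b_0\ge\gamma(0)$ such that $\gamma(\pi(b))>b$ for all $b\ge b_0$. This remains true if $\pi(b)$ is replaced by $\min\{\pi(b),b\}$, and a plant with the smaller gain also has the original one. We may thus assume $\pi(b)\le b$. For $b\ge b_0$ we have $\pi(b)>0$, because $\gamma(\pi(b))>\gamma(0)$. Define
\[
b_{j+1}:=\tfrac12\big(b_j+\gamma(\pi(b_j))\big),\qquad j\ge0 .
\]
This sequence is strictly increasing. It tends to infinity, since a finite limit $b$ would satisfy $\gamma(\pi(b))=b$. As $b_{j+1}<\gamma(\pi(b_j))$, continuity allows us to choose first $a_j\in(0,\pi(b_j))$ and then $\ell_j>0$ with
\begin{equation}
\label{eq:choices}
\gamma(a_j)\ge b_{j+1},\qquad \pi\big((1-e^{-\ell_j})b_j\big)>a_j .
\end{equation}
Note that $a_j<b_j<b_{j+1}$.

\emph{Step 2: the controller.} Define $k:\Rp\to\Rp$ on consecutive intervals, called blocks $0,1,2,\dots$ On block $j$ the function $k$
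\begin{itemize}
\item rises from $a_{j-1}$ to $b_j$ according to $k'=\rho(k)$ (this part is absent for $j=0$);
\item stays equal to $b_j$ on an interval of length $\ell_j$;
\item decreases linearly to $a_j$ on an interval of length one.
\end{itemize}
Then $k$ is locally Lipschitz and $(\Phi\circ k)'\le1$ almost everywhere. Let $\zeta_j$ be the right endpoint of block $j$, and let $E:=\{\zeta_j:j\ge0\}$. The controller is
\[
\dot z=\min\{1,\ \dist(z,E)+(V-v)^+\},\qquad w=k(z).
\]
Since $0\le\dot z\le1$, it is positive and forward complete, and it has growth rate $\rho$.

While $v\ge V$, each point of $E$ is an equilibrium. So $z$ stays between $z(0)$ and the first point $\zeta_j\ge z(0)$. If $z(0)$ lies in the rising part of block $j$, then
\[
w(t)\le b_j\le\gamma(a_{j-1})\le\gamma(w(0)).
\]
Otherwise $w$ is nonincreasing. This proves~\eqref{eq:gamma}.

\emph{Step 3: the plant.} Let $F:=\{(x_2,x_3)\in\Rp^2:x_3\ge\Phi(\pi(x_2))\}$, a nonempty closed set. The plant is
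\[
\dot x_1=1,\qquad \dot x_2=(u-x_2)^+,\qquad \dot x_3=2+x_1\big(\Phi(u)-x_3\big),\qquad
y=\big(V-\dist((x_2,x_3),F)\big)^+ .
\]
It is locally Lipschitz, positive and forward complete. Its output is below $V$ exactly when $x_3<\Phi(\pi(x_2))$.

Let $u$ be admissible and put $d:=\Phi(u)-x_3$. Then $\dot d\le-1-x_1d$ almost everywhere, so $d$ decreases at rate at least one wherever it is positive. Hence $d(t)\le0$ for $t\ge t_0:=\Phi(u(0))$. Also $x_2(t)\le\max\{x_2(0),\|u\|_t\}$. If $t\ge t_0$ and $y(t)<V$, then $\Phi(u(t))\le x_3(t)<\Phi(\pi(x_2(t)))$, and so
\[
u(t)\le\max\{\pi(x_2(0)),\pi(\|u\|_t)\}.
\]
For $t\le t_0$ we have $u(t)\le\phi(u(0),t_0)$ by~\eqref{eq:phi}. Thus~\eqref{eq:pi} holds with $c=\max\{\pi(x_2(0)),\phi(u(0),t_0)\}$.

\emph{Step 4: the loop.} Since $\dot z\le1$, the signal $w$ is bounded on bounded intervals, and Lemma~\ref{lem:continue} gives forward completeness. Take $z(0)=0$ and any $x(0)$. Suppose that the nondecreasing function $z$ has a finite limit. As $\dot z\ge\min\{1,\dist(z,E)\}$, this limit is some $\zeta_j$. Then $u(t)\to a_j$. For $t>0$ we have $\dot x_3=-x_1(x_3-\Phi(u)-2/x_1)$, and $x_1\to\infty$, so $x_3(t)\to\Phi(a_j)$.

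On its way to $\zeta_j$, the controller held $u=b_j$ for a time of at least $\ell_j$. The function $x_2$ is nondecreasing and bounded, and $\dot x_2\ge u-x_2$. Its limit is therefore at least $(1-e^{-\ell_j})b_j$. By~\eqref{eq:choices}, $(x_2,x_3)$ converges to a point outside $F$, so $\lim y(t)<V$. Then $\dot z$ has a positive limit, which is a contradiction. Hence $z(t)\to\infty$, and $w$ takes all the values $b_j$.
\end{proof}

The composition $\gamma\circ\pi$ bounds the map from one peak of the control to the next. After a peak of height $b$, the plant output can be below $V$ only while the control is at most $\pi(b)$. From there the controller can carry it no higher than $\gamma(\pi(b))$.

The bound in Theorem~\ref{thm:main} depends on the initial state. To remove this dependence asymptotically, both subsystems must forget their past.

\begin{definition}[fading gain and relaxation]
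\label{def:fading}
The persistency gain $\pi$ is \emph{fading} if, for every initial state, every bounded admissible input $u$ and every $b>\limsup_{t\to\infty}u(t)$, the implication $y(t)<V\implies u(t)\le\pi(b)$ holds for all sufficiently large $t$. The controller \emph{relaxes to} $\eps\ge0$ if, for every initial state, $v\ge V$ on $\Rp$ implies $\limsup_{t\to\infty}w(t)\le\eps$.
\end{definition}

Even with a bounded output, the controller may wind up internally. We exclude this by running the persistency argument in the opposite direction: windup switches the control off, the plant output falls, and the controller unwinds.

\begin{assumption}[Plant stability]
\label{ass:stable}
For $u\equiv0$, the plant has a globally asymptotically stable equilibrium $x^\circ$. For each $R>0$ there is a compact set $\mathcal X_R\subset X$ such that, for every initial state, $u(t)\le R$ for all large $t$ implies $x(t)\in\mathcal X_R$ for all large $t$.
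\end{assumption}

\begin{definition}[unwinding]
\label{def:unwind}
The controller \emph{unwinds} at level $V_-$ if there is a $C^1$ function $W:\Rp^m\to\R$ such that, for all $R,Y>0$:
\begin{enumerate}[label=(\roman*)]
\item the set $\{z:k(z)\le R,\ W(z)\le s\}$ is bounded for each $s$;
\item there are $\mu,\eta>0$ such that, whenever $k(z)\le R$, the derivative $\nabla W(z)\cdot g(z,v)$ is at most $\mu$ for $v\le Y$ and at most $-\eta$ for $v\le V_-$;
\item for each $\delta>0$ there is $S$ such that every solution with $w\le R$ and $W(z)\ge S$ on $[0,1]$ has $w(1)\le\delta$.
\end{enumerate}
\end{definition}

We call a set \emph{absorbing} if every closed-loop solution lies in it for all sufficiently large times.

\begin{theorem}
\label{thm:state}
Consider a loop of type $(\rho,V,\pi,\gamma)$ in which $\pi$ is fading and $C$ relaxes to $\eps$. Suppose that $\gamma(\pi(b))<b$ for all $b>b_*$. Then the loop is forward complete, and every solution satisfies
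\[
\limsup_{t\to\infty}w(t)\le\max\{\eps,b_*\}.
\]
If, in addition, Assumption~\ref{ass:stable} holds and $C$ unwinds at a level $V_->h(x^\circ)$, then the loop has a compact absorbing set in $X\times\Rp^m$.
\end{theorem}

\begin{proof}
\emph{The control signal.} By Theorem~\ref{thm:main}(a), the solution is global and $\Lambda:=\limsup w(t)$ is finite. If $y(t)\ge V$ for all large $t$, then $\Lambda\le\eps$. Otherwise, fix $b>\Lambda$. Choose $t_0$ with $y(t_0)<V$ so large that the implication in Definition~\ref{def:fading} holds for $t\ge t_0$.

Let $t\ge t_0$. If $y(t)<V$, then $w(t)\le\pi(b)$. If not, let $\sigma>t_0$ be the smallest time with $y\ge V$ on $[\sigma,t]$. Then $w(\sigma)\le\pi(b)$ by continuity, so $w(t)\le\gamma(\pi(b))$. Thus $\Lambda\le\gamma(\pi(b))$. Letting $b\downarrow\Lambda$ gives $\Lambda\le\gamma(\pi(\Lambda))$, and hence $\Lambda\le b_*$.

\emph{The full state.} We first choose constants that do not depend on the solution. Put $R:=\max\{\eps,b_*\}+1$, and take $Y>\max_{\mathcal X_R}h$. A globally asymptotically stable equilibrium attracts compact sets uniformly. So there is $T>0$ such that each zero-input solution starting in $\mathcal X_R$ has $y(T)\le\frac12(h(x^\circ)+V_-)$. On $[0,T]$ these solutions fill a compact set. Near this set $f$ is Lipschitz in $(x,u)$ for $u\le1$, so Gronwall's inequality provides $\delta>0$ such that
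\begin{equation}
\label{eq:small}
x(0)\in\mathcal X_R\ \text{ and }\ u\le\delta\text{ on }[0,T]\quad\implies\quad y(T)\le V_- .
\end{equation}
Let $\mu,\eta,S$ be given by Definition~\ref{def:unwind} for these $R,Y,\delta$.

Now fix a solution, and a time $t_1$ from which on $w\le R$ and $x\in\mathcal X_R$. Write $W(t)$ for $W(z(t))$. Suppose that $W\ge S$ on an interval $[t-T-1,t]\subset[t_1,\infty)$. Then $w\le\delta$ on $[t-T,t]$ by (iii), so $y(t)\le V_-$ by~\eqref{eq:small}, and $\dot W(t)\le-\eta$ by (ii).

It follows that $W$ cannot remain above $S$ forever, so $W(t_2)\le S$ for some $t_2\ge t_1$. In each later excursion above $S$, we have $\dot W\le\mu$ during the first $T+1$ time units and $\dot W<0$ afterwards. Hence $W(t)\le S+\mu(T+1)$ for all $t\ge t_2$. The set
\[
\mathcal X_R\times\{z:\ k(z)\le R,\ W(z)\le S+\mu(T+1)\}
\]
is therefore absorbing, and it is compact by (i).
\end{proof}

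\section{Gains and growth conditions for classes of plants and controllers}
\label{sec:conditions}

We now compute the two gains for concrete classes of systems. For each of two classes of plants, Theorem~\ref{thm:main} leads to a condition on $\rho$, and we show that this condition cannot be weakened. We then turn to the antithetic controller.

\subsection{PIPO, PITO and the Osgood condition}

We need the properties of~\cite{OWS} at a single level only. The plant is \emph{PIPO at level $V$} if there are $U,T_P>0$ such that, for every initial state,
\[
u\ge U\text{ on }[0,T_P]\quad\implies\quad y(T_P)\ge V .
\]
The controller is \emph{PITO at level $V$} if there are $\eps>0$ and a nondecreasing $T_C:\Rp\to\Rp$ such that, for every initial state,
\[
v\ge V\text{ on }\Rp\quad\implies\quad w(t)\le\eps\ \text{ for all }t\ge T_C(w(0)).
\]
In~\cite{OWS}, PIPO means the first property for every $V$, and PITO means that for every $\eps>0$ the second holds for some $V$.

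\begin{lemma}
\label{lem:pipo}
Let $\rho$ be an Osgood rate. A plant that is PIPO at level $V$ has the constant, fading persistency gain $\pi\equiv\phi(U,T_P)$. A controller with growth rate $\rho$ that is PITO at level $V$ relaxes to $\eps$ and has the overshoot gain
\[
\gamma(a)=\eps+\phi\big(a,\overline T(a)\big),\qquad \overline T(a):=\int_a^{a+1}T_C(s)\,ds .
\]
\end{lemma}

\begin{proof}
Let $u$ be admissible. If $t\ge T_P$ and $y(t)<V$, then $u(s)<U$ for some $s\in[t-T_P,t]$, so $u(t)\le\phi(U,T_P)$ by~\eqref{eq:phi}. For $t\le T_P$ we have $u(t)\le c:=\phi(u(0),T_P)$. This proves both claims about the plant.

The function $\overline T$ is continuous, nondecreasing and at least $T_C$. So $\gamma$ is continuous and nondecreasing, with $\gamma(a)>a$. Let $v\ge V$ on $[0,t]$. If $t\ge T_C(w(0))$, then $w(t)\le\eps$. Otherwise $w(t)\le\phi(w(0),\overline T(w(0)))$ by~\eqref{eq:phi}. Relaxation is immediate from the PITO property.
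\end{proof}

\begin{theorem}
\label{thm:osgood}
Let $\rho$ be a growth rate.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\int_0^\infty ds/\rho(s)=\infty$. Let $P$ be PIPO at some level $V$, and let $C$ have growth rate $\rho$ and be PITO at that level. Then the loop is forward complete, and every solution satisfies
\[
\limsup_{t\to\infty}w(t)\le\gamma(\phi(U,T_P)),
\]
with $\gamma$ as in Lemma~\ref{lem:pipo}. In particular, $w$ is bounded.
\item Suppose that $\int_0^\infty ds/\rho(s)<\infty$. Then there is a controller with growth rate $\rho$, PITO in the sense of~\cite{OWS}, whose loop with the PIPO plant $\dot x=u-x$, $y=x$, is forward complete and has an unbounded control signal for every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:pipo} and Theorem~\ref{thm:state}, with $b_*=\gamma(\phi(U,T_P))>\eps$.

For part (b), let $D:=\Phi(\infty)<\infty$ and $q_j:=3Dj^2$. Define
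\[
\kappa(q):=\sum_{j\ge1}\big(\Phi(j)-|q-q_j|\big)^+ .
\]
The terms are supported in the disjoint intervals $[q_j-D,q_j+D]$. So $\kappa$ is $1$-Lipschitz, $\kappa<D$ everywhere, and $\kappa(q_j)=\Phi(j)$. Consider the controller
\[
\dot z_1=1,\qquad \dot z_2=\min\{1,(2-v)^+\}-\frac{z_2^2}{9D^2},\qquad w=\Phi^{-1}\big(\min\{\kappa(z_1),z_2\}\big).
\]
It is positive and forward complete. Its output map is locally Lipschitz because $\Phi^{-1}$ is $C^1$ on $[0,D)$. Both $\kappa(z_1)$ and $z_2$ increase at rate at most one, hence so does $\Phi(w)$, and the controller has growth rate $\rho$. If $v\ge2$ on $\Rp$, then $z_2(t)\le9D^2/t$, so $w(t)\le\eps$ for $t\ge9D^2/\Phi(\eps)$. Thus PITO holds for every $\eps>0$. The loop is forward complete by Lemma~\ref{lem:continue}, since $w(t)\le\Phi^{-1}(\kappa(z_1(0)+t))$.

Suppose that $w$ is bounded along some solution. Then $x\le M$ for some $M\ge1$. Consider the time interval on which $z_1\in[q_{j-1}+D,q_j-D]$. Its length tends to infinity with $j$, and $u=0$ throughout it. After the first $\ln M$ time units of this interval we have $v\le1$, and so $\dot z_2\ge5/9$ whenever $z_2\le2D$. For all large $j$ it follows that $z_2\ge2D$ when $z_1=q_j-D$.

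For any input, $1/z_2$ increases at rate at most $1/(9D^2)$. When $z_1=q_j$ we therefore have
\[
\frac1{z_2}\le\frac1{2D}+\frac1{9D}<\frac1D .
\]
At that time $z_2>\kappa(q_j)$, so $w=j$. This holds for all large $j$ and contradicts the boundedness of $w$.
\end{proof}

\begin{remark}
Part (a) with $\rho(w)=\overline kw+\omega$ contains Theorem~1 of~\cite{OWS}. It also allows rates such as $(e+w)\ln(e+w)$. By part (b), the affine bound cannot be relaxed to $(1+w)^{1+\delta}$ for any $\delta>0$, even if all the other hypotheses of that theorem are kept.
\end{remark}

\subsection{Persistency gains of contracting plants}

Nonconstant gains arise for plants that forget their past exponentially. No sign structure is imposed here.

\begin{assumption}[Contraction]
\label{ass:contract}
The map $h$ is globally Lipschitz with constant $H>0$. Each constant input $b\ge0$ has an equilibrium $\bar x(b)$, and there are $K\ge1$ and $\lambda>0$ such that, for all $b$, all initial states and all inputs,
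\begin{equation}
\label{eq:contract}
\|x(t)-\bar x(b)\|\le Ke^{-\lambda t}\|x(0)-\bar x(b)\|+K\int_0^te^{-\lambda(t-s)}|u(s)-b|\,ds .
\end{equation}
The \emph{characteristic} is $\chi(b):=h(\bar x(b))$.
\end{assumption}

Estimate~\eqref{eq:contract} holds for Hurwitz linear dynamics. It also holds if $f$ is $C^1$, $\partial f/\partial u$ is bounded, and a fixed matrix measure of $\partial f/\partial x$ is at most $-\lambda$ everywhere; see~\cite{LS,Son}. Taking $b=0$ shows that Assumption~\ref{ass:contract} implies Assumption~\ref{ass:stable}.

In this subsection $\rho$ is nondecreasing and globally Lipschitz, and hence an Osgood rate. The next lemma rests on one observation. An admissible input that is close to its past maximum must also have been close to it in the recent past, because it cannot rise quickly. At such a time the plant is near a steady state.

\begin{lemma}
\label{lem:contract}
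Let Assumption~\ref{ass:contract} hold, and put $G:=HK/\lambda$ and $N:=(K+1)G$. At each level $V>0$ the plant has the fading persistency gain
\[
\pi(b)=\left(b+\frac{\rho(b)}\lambda-\frac{\chi(b)-V-1}{N}\right)^+ .
\]
If $\gamma(a)=a+\theta\rho(a)$ with $\theta>0$, then $\gamma(\pi(b))<b$ for each $b\ge2\chi(0)/N$ that satisfies
\begin{equation}
\label{eq:explicit}
\chi(b)>V+1+N(\theta+1/\lambda)\rho(b).
\end{equation}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:contract} to the constant solution $\bar x(a)$ and let $t\to\infty$. This gives $\|\bar x(a)-\bar x(b)\|\le(K/\lambda)|a-b|$. So $\chi$ is Lipschitz with constant $G\le N/2$, and $\pi$ is continuous and nondecreasing.

Let $u$ be admissible, with $u\le b$ on $[0,t]$, and put $d:=b-u(t)$. Since $\dot u\le\rho(b)$ on $[0,t]$,
\[
0\le b-u(s)\le d+\rho(b)(t-s),\qquad 0\le s\le t .
\]
With $\Delta:=\|x(0)-\bar x(u(0))\|$, the case $s=0$ gives $\|x(0)-\bar x(b)\|\le\Delta+(K/\lambda)(d+\rho(b)t)$. Substituting both bounds in~\eqref{eq:contract} and using $te^{-\lambda t}\le1/\lambda$, we obtain
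\begin{align*}
|y(t)-\chi(b)|&\le HK\Delta e^{-\lambda t}+KGe^{-\lambda t}\big(d+\rho(b)t\big)+G\big(d+\rho(b)/\lambda\big)\\
&\le HK\Delta e^{-\lambda t}+N\big(d+\rho(b)/\lambda\big).
\end{align*}
Choose $t_0\ge0$, depending only on $x(0)$ and $u(0)$, with $HK\Delta e^{-\lambda t_0}\le1$. If $t\ge t_0$ and $y(t)<V$, then $N(d+\rho(b)/\lambda)>\chi(b)-V-1$, which implies $u(t)\le\pi(b)$.

Taking $b=\|u\|_t$ proves~\eqref{eq:pi} with $c=\phi(u(0),t_0)$. If instead $b>\limsup u$, we start the same estimate at a time after which $u\le b$. This shows that the gain is fading.

Finally, let $b\ge2\chi(0)/N$ satisfy~\eqref{eq:explicit}. Then $N\theta\rho(b)<\chi(b)\le\chi(0)+Nb/2\le Nb$, so $b-\theta\rho(b)>0$. Together with~\eqref{eq:explicit}, this gives $\pi(b)<b-\theta\rho(b)$. Hence $\gamma(\pi(b))\le\pi(b)+\theta\rho(b)<b$.
\end{proof}

\begin{theorem}
\label{thm:contract}
Let $\rho$ be a nondecreasing, globally Lipschitz growth rate, and let $\chi:\Rp\to\Rp$ be globally Lipschitz. Consider the loops in which $P$ satisfies Assumption~\ref{ass:contract} with characteristic $\chi$, and $C$ has growth rate $\rho$ and overshoot gain $a+\theta\rho(a)$ for some $\theta>0$ and some level $V$.
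\begin{enumerate}[label=(\alph*)]
\item If $\limsup_{b\to\infty}\chi(b)/\rho(b)=\infty$, then every such loop is forward complete and has a bounded control signal for every initial state.
\item Otherwise, some such loop has a solution with $w(t)\to\infty$. Its controller can be taken PITO in the sense of~\cite{OWS}.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), since $\rho\ge\rho(0)>0$, inequality~\eqref{eq:explicit} holds for arbitrarily large $b$. Lemma~\ref{lem:contract} and Theorem~\ref{thm:main}(a) apply.

In case (b), there is $M>0$ with $\chi\le M\rho$ on $\Rp$. Let $L$ be a Lipschitz constant of $\rho$, and put $\nu:=1/(1+L)$. Take
\[
P:\ \begin{cases}\dot x_1=u-x_1,\quad \dot x_2=x_1-x_2,\\ y=\big(\chi(x_1)-M\nu^{-2}(x_1-x_2)\big)^+,\end{cases}
\qquad
C:\ \begin{cases}\dot z=\rho(z)(1-v)^+-vz,\\ w=z.\end{cases}
\]
Both systems are positive and forward complete. The plant satisfies Assumption~\ref{ass:contract} with $\bar x(b)=(b,b)$ and characteristic $\chi$. The controller has growth rate $\rho$, and $\dot w\le-w$ when $v\ge1$. So it is PITO and has the required gain at level one.

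Let $w$ solve $\dot w=\rho(w)$, so that $w(t)\to\infty$. Put $r:=\rho(w)$; then $\dot r\le Lr$ almost everywhere. Drive the plant with $u=w$ from
\[
x_1(0)=w(0)-\nu r(0),\qquad x_2(0)=x_1(0)-\nu^2r(0).
\]
These values are nonnegative if $w(0)$ is large, because $\rho(w)\le\rho(0)+Lw$ and $L(\nu+\nu^2)=1-\nu^2<1$. The functions $e_1:=w-x_1-\nu r$ and $e_2:=x_1-x_2-\nu^2r$ vanish at $t=0$. Using $1-\nu L=\nu$, we find that almost everywhere
\[
\dot e_1\ge r-(w-x_1)-\nu Lr=-e_1,\qquad
\dot e_2\ge(w-x_1)-(x_1-x_2)-\nu^2Lr=e_1-e_2 .
\]
Hence $e_1,e_2\ge0$ for all $t$. In particular $x_1\le w$, and
\[
\chi(x_1)\le M\rho(x_1)\le Mr\le M\nu^{-2}(x_1-x_2).
\]
Thus $y\equiv0$, and $(x,w)$ is a closed-loop solution.
\end{proof}

The additive and multiplicative growth bounds of~\cite{OWS} behave differently for this class. A constant rate guarantees boundedness as soon as $\chi$ is unbounded. A rate $\overline kw+\omega$ with $\overline k>0$ always falls under part (b), since $\chi$ is Lipschitz.

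\subsection{Full-state boundedness for the Antithetic Integral Controller}

For $\alpha_1,\dots,\alpha_4>0$, the antithetic integral controller and its set point are
\begin{equation}
\label{eq:aic}
\dot z_1=\alpha_1-\alpha_2z_1z_2,\qquad \dot z_2=\alpha_3v-\alpha_4z_1z_2,\qquad w=z_1,\qquad
y^*:=\frac{\alpha_1\alpha_4}{\alpha_2\alpha_3}.
\end{equation}
This system is positive and forward complete~\cite[Lemma~2]{OWS}. As in~\cite{BGK,OWS}, we use its integrator variable
\begin{equation}
\label{eq:W}
W:=\alpha_2z_2-\alpha_4z_1,\qquad \dot W=\alpha_2\alpha_3(v-y^*).
\end{equation}

\begin{lemma}
\label{lem:aic}
The controller~\eqref{eq:aic} has growth rate $\rho\equiv\alpha_1$. At each level $V>y^*$ it has overshoot gain $\gamma(a)=a+\sqrt{\alpha_1/\alpha_4}$ and relaxes to $0$. It unwinds at each level $V_-\in(0,y^*)$.
\end{lemma}

\begin{proof}
Clearly $\dot z_1\le\alpha_1$. Let $z_1(0)=a$. As long as $v\ge V$,~\eqref{eq:W} gives $W(t)\ge W(0)\ge-\alpha_4a$, that is, $\alpha_2z_2\ge\alpha_4(z_1-a)$. Therefore
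\[
\dot z_1\le\alpha_1-\alpha_4z_1(z_1-a).
\]
The right-hand side is negative when $z_1>\gamma(a)$, which proves~\eqref{eq:gamma}.

Since $\alpha_2z_2\ge W$, we always have $\dot z_1\le\alpha_1-Wz_1$. If $v\ge V$ for all time, then $W\to\infty$, and so $z_1\to0$. If $z_1\le R$ and $W\ge S>0$ on $[0,1]$, then $z_1(1)\le\alpha_1/S+Re^{-S}$. This gives (iii) of Definition~\ref{def:unwind}. Properties (i) and (ii) follow directly from~\eqref{eq:W}.
\end{proof}

\begin{corollary}[Bounded state for AIC loops]
\label{cor:aic}
Connect~\eqref{eq:aic} to a plant that satisfies one of the following:
\begin{enumerate}[label=(\Alph*)]
\item Assumption~\ref{ass:stable} holds, $h(x^\circ)<y^*$, and the plant is PIPO at some level $V>y^*$;
\item Assumption~\ref{ass:contract} holds, $\chi(0)<y^*$, and $\chi(b)\to\infty$ as $b\to\infty$.
\end{enumerate}
Then the loop is forward complete and has a compact absorbing set contained in $X\times(0,\infty)^2$. Every solution satisfies $\frac1t\int_0^ty(s)\,ds=y^*+O(1/t)$ as $t\to\infty$.
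\end{corollary}

\begin{proof}
We use the gain $\gamma$ of Lemma~\ref{lem:aic}. In case (A), Lemma~\ref{lem:pipo} gives a constant fading gain $\pi$. In case (B), fix any $V>y^*$ and take the fading gain of Lemma~\ref{lem:contract}. Since $\rho$ is constant,~\eqref{eq:explicit} holds for all large $b$. In both cases $\gamma(\pi(b))<b$ for all large $b$. Theorem~\ref{thm:state}, with any $V_-\in(h(x^\circ),y^*)$, gives forward completeness and a compact absorbing set. In particular $W$ is bounded, and integrating~\eqref{eq:W} gives the time average.

It remains to bound $z_1$ and $z_2$ from below. There is $Q>0$, independent of the solution, such that eventually $z_1,z_2,|W|\le Q$. Then $\dot z_1\ge\alpha_1-\alpha_2Qz_1$, so $\liminf z_1\ge\alpha_1/(\alpha_2Q)$. Choose $\ell$ with $y^*\ell\ge1+2Q/(\alpha_2\alpha_3)$. By~\eqref{eq:W}, $\int_{t-\ell}^ty(s)\,ds\ge1$ for large $t$. Since eventually $\dot z_2\ge\alpha_3y-\alpha_4Qz_2$, we obtain $z_2(t)\ge\alpha_3e^{-\alpha_4Q\ell}$ for large $t$.
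\end{proof}

Recall that a plant on $\Rp^n$ is \emph{monotone} if its solutions are nondecreasing in the initial state and in the input, and $h$ is nondecreasing, all for the componentwise order~\cite{AS}.

\begin{corollary}[Monotone plants]
\label{cor:monotone}
Let the plant be monotone, with a globally asymptotically stable equilibrium $\bar x(b)$ for each constant input $b\ge0$, and let $\chi=h\circ\bar x$ be strictly increasing. If $\chi(0)<y^*<\sup\chi$, then its loop with~\eqref{eq:aic} satisfies the conclusions of Corollary~\ref{cor:aic}. Otherwise every solution of that loop is unbounded.
\end{corollary}

\begin{proof}
If eventually $u\le R$, then $x$ eventually lies between $0$ and a solution with constant input $R$, which converges to $\bar x(R)$. So Assumption~\ref{ass:stable} holds. Let $\chi(0)<y^*<\sup\chi$, and choose $U,V$ with $y^*<V<\chi(U)$. As in~\cite[Lemma~1]{OWS}, the solution from $x=0$ with input $U$ has output at least $V$ at some time $T_P>0$, and it lies below every solution with $u\ge U$. Thus case (A) applies.

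Conversely, suppose that some solution is bounded. By~\eqref{eq:W}, the time average of $y$ tends to $y^*$. Since $z_2$ is bounded, eventually $r\le z_1\le R$ for some $0<r\le R$. Comparison with the constant inputs $r$ and $R$ gives $\chi(r)\le\liminf y$ and $\limsup y\le\chi(R)$. Hence $\chi(0)<\chi(r)\le y^*\le\chi(R)<\sup\chi$.
\end{proof}

In particular, $z_2$ is bounded for all the monotone plants with class-$\mathcal K_\infty$ characteristic considered in~\cite{OWS}, where only $z_1$ and $x$ were shown to be bounded. We close with two examples of case (B). Both hold for all positive $\alpha_1,\dots,\alpha_4$.

\paragraph{Linear dynamics without sign conditions.} Let $X=\R^n$, $\dot x=Ax+\beta u$ and $y=(p^\top x)^+$, with $A$ Hurwitz and $-p^\top A^{-1}\beta>0$. Then $\chi(b)=-p^\top A^{-1}\beta\,b$, and Corollary~\ref{cor:aic} applies. If $A$ is Metzler and $\beta,p,x(0)\ge0$, then $y=p^\top x$. We recover Theorem~1 of~\cite{WOS}, now with an absorbing set common to all solutions.

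\paragraph{An incoherent feedforward plant.} Consider the mass-action system on $\Rp^3$
\[
\dot x_1=2u-x_1-x_1x_2,\qquad \dot x_2=x_3-x_2-x_1x_2,\qquad \dot x_3=u-x_3,\qquad y=x_1 .
\]
The input produces the output species and, through $x_3$, an inhibitor $x_2$. The Jacobian is
\[
\begin{pmatrix}-1-x_2&-x_1&0\\-x_2&-1-x_1&1\\0&0&-1\end{pmatrix}.
\]
Its matrix measure for the norm $|\xi_1|+|\xi_2|+2|\xi_3|$ is $\max\{-1,-1,-\frac12\}=-\frac12$, and $u$ enters linearly. The equilibrium for input $b$ has $x_3=b$ and $x_1=b+x_2$, where $x_2\ge0$ solves $x_2(1+b+x_2)=b$. So Assumption~\ref{ass:contract} holds with $\chi(0)=0$ and $\chi(b)\ge b$, and Corollary~\ref{cor:aic} applies.

This plant is not PIPO at any level. Fix $U,T>0$, and take $u\equiv U$ and $x(0)=(0,M,0)$ with $M>2Ue^T$. The difference $d=x_1-x_2$ satisfies $\dot d\le2U-d$. On $[0,T]$ we therefore have $x_2\ge-d\ge Me^{-T}-2U$. The first equation now gives
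\[
y(T)\le\frac{2U}{Me^{-T}-2U},
\]
which tends to zero as $M\to\infty$. Neither~\cite{OWS} nor~\cite{WOS} covers this loop.

\section{Conclusions}
\label{sec:conclusion}

For an Osgood growth rate, the control signal is bounded in all loops with gains $\pi$ and $\gamma$ exactly when $\gamma(\pi(b))\le b$ for arbitrarily large $b$ (Theorem~\ref{thm:main}). The PIPO/PITO theorem of~\cite{OWS} follows from the case of constant $\pi$, and it extends precisely to the Osgood rates (Theorem~\ref{thm:osgood}). Nonconstant gains cover the contracting plants of Assumption~\ref{ass:contract}, for which the deciding quantity is $\chi/\rho$ (Theorem~\ref{thm:contract}). Under the further assumptions of Theorem~\ref{thm:state} the full state is ultimately bounded, and Corollaries~\ref{cor:aic} and~\ref{cor:monotone} verify these assumptions for antithetic loops.

The converse statements in Theorems~\ref{thm:main}, \ref{thm:osgood} and~\ref{thm:contract} concern classes of systems. A particular loop may be bounded for reasons that its gains do not record. The results are also limited to a single feedback channel, and they give boundedness without asserting convergence to an equilibrium.

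\end{document}
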